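# When Is the PCA–Schrödinger Duality Exact? A Classification for Smooth Isotropic and Separable Correlations on Smooth Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading principal components of a random field are approximate eigenstates of a Schrödinger operator. We determine when all of them are exact eigenstates. The field lives on a smooth bounded connected domain in dimension $d\ge2$, with any smooth, positive, integrable variance. Its correlation is smooth, has a spectral density, and is isotropic or a product of isotropic factors. The mass matrix and the potential are unrestricted smooth functions. Exactly three families exist. Two live on ellipsoids, with Bessel or Gaussian correlation. The third appears to be new: it has hyperbolic-secant correlation, lives on ovals that are not ellipses, and exists only in the plane. For Matérn correlations with bounded variance on such domains, the duality is never exact.

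## I. Introduction

Principal component analysis (PCA) of a random field requires diagonalizing a dense integral operator. Liu, Qian, Wang, Yan and Yang [1] observed that, at short correlation length, this problem resembles a Schrödinger equation with position-dependent mass. Their duality comes from a second-order expansion, and they note that one does not know in advance how many modes it captures. This paper asks when it captures every mode with no error, if the Hamiltonian may be chosen freely.

Exact cases are rare. The classical ones are due to Slepian and Pollak on an interval [2] and to Slepian on a ball [3]. For constant variance on an interval, the kernels that commute with a second-order operator have been classified [4,5]. Further examples involve Gaussian profiles on the whole space [6], power weights on balls [7], and sharp cutoffs on two ellipsoids [8]. Particular negative examples [9] suggest that such cases are exceptional. We know of no classification in several dimensions where the domain, the variance and the correlation are all unknown.

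Table I gives such a classification, under the assumptions stated in the abstract.

**TABLE I.** The exactly dual fields, up to affine changes of coordinates and a constant factor in the variance. The domain is $\{p>0\}$. The parameters satisfy $\gamma>-1$, $P$ positive definite, $a_\pm>0$ and $a_++a_-<1$.

| Family | $p(x)$ | Variance $A$ | Correlation $K(z)$ |
|---|---|---|---|
| I, any $d$ | $1-x^TPx$ | $p^\gamma$ | spectral density $\propto(1-\lvert\xi\rvert^2)_+^\gamma$ |
| II, any $d$ | $1-x^TPx$ | $p^\gamma e^{\lvert x\rvert^2}$ | $e^{-\lvert z\rvert^2/2}$ |
| III, $d=2$ | $1-a_+\cosh(x_1+x_2)-a_-\cosh(x_1-x_2)$ | $p^\gamma$ | $\left[\cosh\frac{z_1}2\cosh\frac{z_2}2\right]^{-\gamma-1}$ |

Family I combines the examples of [3,7,8], and family II is an analogue with imaginary bandwidth. Our contributions are family III and the proof that the table is complete.

## II. Method

### A. Notations and Backgrounds

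**Random Field.** Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary. The variance $A\in C^\infty(\Omega)$ is positive and integrable. The covariance is

$$C(x,y)=\sqrt{A(x)A(y)}\,K(x-y),\qquad K(z)=\int e^{i\xi\cdot z}\rho(\xi)\,d\xi,$$

where $\rho$ is an even probability density. We call $K$ *block-isotropic* if, in some linear coordinates,

$$K(z)=K_1(|z^{(1)}|)\cdots K_r(|z^{(r)}|),\qquad z=(z^{(1)},\dots,z^{(r)}).$$

This covers isotropic kernels, tensor-product kernels, and products of an isotropic spatial kernel with a temporal one. We write $Q[\xi]=\xi^TQ\xi$ and $Q[\nabla]=\sum Q_{ij}\partial_i\partial_j$.

**PCA.** Let $\mu=A\mathbf 1_\Omega\,dx$. The eigenmodes are $\phi_n=\sqrt A\,\psi_n$, where $K*(\psi_n\mu)=\lambda_n\psi_n$ in $\Omega$. Every $\lambda_n$ is positive, because the entire function $\widehat{\psi_n\mu}$ cannot vanish on a set of positive measure.

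**Exact Duality.** The field is *exactly dual* if some orthonormal basis of real eigenmodes satisfies $\hat H\phi_n=E_n\phi_n$ in $\Omega$ for a single operator

$$\hat H=-\tfrac12\Sigma_m(x)[\nabla]+V_1(x)\cdot\nabla+V(x).$$

The coefficients are real and smooth in $\Omega$, and $\Sigma_m$ is positive definite there. The term $V_1$ allows every ordering of the kinetic energy. No boundary condition is imposed. We usually work with

$$L=-A^{-1/2}\hat HA^{1/2}=M(x)[\nabla]+b(x)\cdot\nabla+c(x),\qquad M=\Sigma_m/2,$$

so that $L\psi_n=-E_n\psi_n$.

### B. The classification

**Theorem 1.** *Let $d,\Omega,A,\rho$ be as above, and let $K$ be $C^\infty$ and block-isotropic. The field is exactly dual if and only if it appears in Table I.*

**Theorem 2.** *Let $d,\Omega,A$ be as above, with $A$ bounded. If $\rho\propto(1+|\xi|^2)^{-s}$ with $s>d/2$, the field is not exactly dual. This includes the Laplace correlation $e^{-|z|}$.*

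The proof runs as follows. Exact duality implies

$$L_xK(x-y)=L_yK(x-y).\tag{1}$$

This forces the coefficients of $L$ to be exponential polynomials, and the columns of $M$ to be tangent to $\partial\Omega$ (Appendix A). With one isotropic block, $M$ is quadratic, and comparing opposite boundary points produces an ellipsoid (Appendix B). With several blocks, the boundary is swept out by solutions of Riccati equations with elliptic coefficients. These equations are compatible in dimension two and in no higher dimension (Appendix C). Section III proves sufficiency, and Appendix D proves Theorem 2.

### C. Discussions

**Gaussian Correlation.** Family II contains no polynomial variance. So neither a uniform Gaussian-correlated field on a disc nor the parabolic test field of [1] is exactly dual, at any correlation length. No choice of mass and potential removes the error.

**The Original Dictionary.** The rule of [1] is $\Sigma_m=A\Sigma$ and $V=-A$. Take $\Sigma$ constant and work under the assumptions of Theorem 1. We show below that $M$ is quadratic in families I and II, and singular on $\partial\Omega$. In family III, $M_{11}$ is a nonconstant function of $x_1$ alone. Hence $\Sigma_m=A\Sigma$ is possible only in family I with $\gamma=1$.

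Conversely, let $A=1-P[x]$ and $\rho\propto(1-\frac12\Sigma[\xi])_+$. Section III then gives, up to an additive constant,

$$\hat H=-\tfrac12\sqrt A\;\Sigma[\nabla]\,\sqrt A-A .$$

The dictionary therefore gives the exact modes for the parabolic profile used in [1], once the Gaussian spectrum is replaced by its truncated parabola and the kinetic term is ordered as shown.

## III. The Three Hamiltonians

Suppose $L$ has smooth coefficients on $\mathbb R^d$ and satisfies (1). Suppose also that $M>0$ in $\Omega=\{p>0\}$ and

$$M\nabla p=pS,\qquad b=\operatorname{div}M+M\nabla\log A\tag{2}$$

for a smooth vector field $S$. For the variances in Table I, Green's formula on $\{p>\varepsilon\}$ has boundary term $O(\varepsilon^{\gamma+1})$. So $L$ is symmetric in $L^2(\mu)$ on $C^\infty(\mathbb R^d)$.

By (1), $L$ commutes with $\psi\mapsto K*(\psi\mu)$ on smooth functions. Each PCA eigenspace is finite-dimensional and consists of restrictions of smooth functions. Diagonalizing $L$ on each eigenspace proves exact duality. It remains to exhibit $L$.

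**Family I.** Take $L=p\Delta+(\gamma+1)\nabla p\cdot\nabla+p$, for which (2) is immediate. The gradient of $(1-|\xi|^2)\rho$ is $-2(\gamma+1)\xi\rho$. Therefore $z(\Delta+1)K=-2(\gamma+1)\nabla K$. Since $p(x)-p(y)=\frac12(\nabla p(x)+\nabla p(y))\cdot(x-y)$, this gives (1).

**Family II.** Put $\tilde L=e^{|x|^2/2}Le^{-|x|^2/2}$. Then (1) says that the symbol $e^{-x\cdot y}\tilde L_xe^{x\cdot y}$ is symmetric in $x$ and $y$. This holds for

$$\tilde L=(P^{-1}-xx^T)[\nabla]-(d+1+2\gamma)\,x\cdot\nabla+P^{-1}[x].$$

Equation (2) holds with $S=-2x$.

**Family III.** Let $\nu=\gamma+1$ and $k(z)=\cosh^{-\nu}(z/2)$. Its spectral density is proportional to $|\Gamma(\nu/2+i\xi)|^2$. Since $k'/k=-\frac\nu2\tanh\frac z2$, the standard $\mathfrak{sl}_2$ operators

$$J_\zeta=\zeta\partial+\tfrac\nu2\zeta',\qquad \zeta\in\operatorname{span}\{e^x,e^{-x}\},$$

satisfy (1) for $k$. Set

$$X=x_1+x_2,\quad Y=x_1-x_2,\quad s=a_+\cosh X,\quad t=a_-\cosh Y,$$

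and $s'=a_+\sinh X$, $t'=a_-\sinh Y$. Thus $p=1-s-t$. For real $\lambda$ define

$$M_{ii}=m(x_i),\quad m(x)=1-a_+^2-a_-^2-2a_+a_-\cosh2x,\quad M_{12}=a_+^2-a_-^2-s+t+\lambda p.\tag{3}$$

Complete the operator by

$$b_i=\tfrac{1+\nu}2m'(x_i)+\nu\,\partial_jM_{12}\ \ (j\ne i),\qquad c=\tfrac{\nu(\nu+2)}{16}\sum_im''(x_i)+\tfrac{\nu^2}2\partial_1\partial_2M_{12}.$$

This $L$ is a combination of the $\partial_i\partial_j$, the squares $J_{e^{\pm x_i}}^2$, and the products $J_{e^{\pm x_1}}J_{e^{\pm x_2}}$. It therefore satisfies (1).

Put $\tau=(1+\lambda)/2$ and $\tau'=1-\tau$. In the coordinates $(X,Y)$,

$$\tfrac14M=\begin{pmatrix}t'^2&-s't'\\-s't'&s'^2\end{pmatrix}+p\begin{pmatrix}t+\tau&0\\0&s+\tau'\end{pmatrix}.\tag{4}$$

For $\lambda=0$ this is positive definite in $\Omega$. Since $\nabla p=-(s',t')$, we get $M\nabla p=pS$ with $S=-4(s'(t+\tau),\,t'(s+\tau'))$. In the original coordinates, $S_i=\frac12m'(x_i)+\partial_jM_{12}$. Hence $b=\operatorname{div}M+\gamma S$, which is (2).

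The oval $\{p=0\}$ is not an ellipse. By symmetry, such an ellipse would be $X=r_1\cos\varphi$, $Y=r_2\sin\varphi$. The identity $s+t=1$ would then fail for large imaginary $\varphi$.

## IV. Conclusions and discussions

For smooth block-isotropic correlations with a spectral density, on smooth bounded domains in dimension at least two, exact duality holds in three families and no others. Family III shows that it does not require an ellipsoid, even at constant variance ($\gamma=0$). In dimension three or more, an ellipsoid is required within this class.

Smoothness of the boundary cannot be dropped, since products of exactly dual fields are exactly dual. We have not classified correlations that are not block-isotropic, and we do not know whether they add a fourth family.

## Appendix A: Consequences of exact duality

In Appendices A–C, $K$ is smooth. We use four standard facts.

- **(F1)** No nonzero constant-coefficient operator $q(\nabla)$ annihilates $K$ near $0$. Otherwise, applying $\bar q(-\nabla)$ at $0$ gives $\int|q(i\xi)|^2\rho=0$.
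- **(F2)** If the Taylor series of $K$ at $0$ has positive radius of convergence, then $\rho$ has an exponential moment and $K$ is analytic on $\mathbb R^d$.
- **(F3)** A polynomial $U(x,z)$ of bidegree $(i,j)$ satisfies $\|z\cdot\nabla_xU\|^2-\|x\cdot\nabla_zU\|^2=(i-j)\|U\|^2$ in the Fischer norm. In particular, $z\cdot\nabla_xU=0$ and $i>j$ imply $U=0$.
- **(F4)** Let $\Theta/p$ be a closed one-form, with $\Theta$ analytic near a regular point of $\{p=0\}$. Then $\Theta=r\,dp$ on $\{p=0\}$ near that point, and the residue $r$ is constant.

**Lemma 1.** *Consider germs at $0$ of pairs $(R,R')$ of operators of order at most two, with smooth complex coefficients, such that $R_xK(x-y)=R'_yK(x-y)$ for $x\ne y$. They form a finite-dimensional space. Their coefficients are finite sums of polynomials times exponentials $e^{\kappa\cdot x}$. If $K$ is isotropic in dimension at least two, the coefficients are polynomials.*

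*Proof.* Let $N$ be the number of multi-indices with $|\alpha|\le2$. By (F1), every ball about $0$ contains nonzero points $y_1,\dots,y_N$ for which the matrix $(\partial^\alpha K(-y_j))$ is invertible.

Given more than $N^2$ pairs defined on that ball, some nontrivial combination has all coefficients of $R'$ vanishing at all $y_j$. Then $R=0$ near $0$, and $R'=0$ by (F1). So the dimension is at most $N^2$.

Applying $\partial_{x_i}+\partial_{y_i}$ shows that the space is closed under differentiation of coefficients. This gives the exponential-polynomial form. In the isotropic case, the finite set of exponents $\kappa$ is rotation invariant, so it is $\{0\}$. ∎

**Lemma 2.** *For an exactly dual field, (1) holds on $\Omega\times\Omega$, the coefficients of $L$ are exponential polynomials, and $b=\operatorname{div}M+M\nabla\log A$. For every constant $\xi$, the flow of $M\xi$ preserves $\Omega$ and $\bar\Omega$. The normal $n$ satisfies $Mn=0$. The boundary is real analytic and contains no line segment.*

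*Proof.* The expansion $K(x-y)=\sum\lambda_n\psi_n(x)\psi_n(y)$ converges in distributions on $\Omega\times\Omega$. Applying $L_x-L_y$ gives (1). By Lemma 1 and connectedness, $L$ extends to $\mathbb R^d$ with exponential-polynomial coefficients.

Let $L^T$ be the transpose with respect to Lebesgue measure, and consider the compactly supported distribution $v=(L^T+E_n)(\psi_n\mu)$. For $g\in C_c^\infty(\Omega)$, (1) gives $L(K*g)=K*L^Tg$ in $\Omega$. Hence

$$\langle K*v,g\rangle=\int\psi_n\,(L+E_n)(K*g)\,d\mu=\lambda_n\int\psi_n\,(L^T+E_n)g\,dx=0.$$

Thus $K*v=0$ in $\Omega$, and

$$\int|\hat v|^2\rho=\langle v,K*v\rangle=\int_\Omega\psi_n\,(L+E_n)(K*v)\,d\mu=0.\tag{5}$$

Since $\hat v$ is entire, $v=0$.

By Parseval's identity, $L$ is therefore symmetric in $L^2(\mu)$ on all of $C^\infty(\mathbb R^d)$. Apply the symmetry of $L-c$ to the pairs $(1,x_jg)$ and $(x_j,g)$. This gives $\int(M\nabla g+bg)\,d\mu=0$, that is,

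$$\operatorname{div}(M\mu)=b\mu\quad\text{on }\mathbb R^d.$$

Inside $\Omega$, this is the formula for $b$. It also says that the flow of $M\xi$ carries $\mu$ to a positive function times $\mu$. The flow thus preserves the support $\bar\Omega$, its interior and its boundary. Hence $Mn=0$.

Finally, $\partial\Omega$ lies in the analytic set $\{\det M=0\}$. A smooth manifold contained in a real analytic set of the same dimension is analytic [12, Prop. VI.3.11]. A compact analytic hypersurface containing a segment would contain the whole line, which is impossible. ∎

By analyticity of the coefficients, (1) now holds for all $x\in\mathbb R^d$ and all small $x-y$.

Rescale and merge all Gaussian factors of $K$ into one. Appendix B treats the case where a single block remains, and Appendix C treats the rest.

For an isotropic block we write $K=f(u)$ with $u=|z|^2/2$, so that

$$\nabla K=zf',\qquad Q[\nabla]K=Q[z]f''+(\operatorname{tr}Q)f'.$$

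All Taylor coefficients $f_k$ are nonzero, being nonzero multiples of even moments of $\rho$.

## Appendix B: Proof of Theorem 1 for one block

Subscripts on $M,b,c$ denote homogeneous parts. Put $\Lambda_j(x)=M_j(x)[\nabla_z]+c_j(x)$. In (1), substitute $x=\bar x+z/2$ and $y=\bar x-z/2$.

**Lemma 3.** *If $K$ is isotropic and not Gaussian, then $M$ and $c$ have degree at most two and $b$ is affine. Moreover, for all $\bar x,z\in\mathbb R^d$,*

$$\big[(z\cdot\nabla\Lambda_2)(\bar x)+2b_1(\bar x)\cdot\nabla_z\big]K(z)=0.\tag{6}$$

*Proof.* If some coefficient has degree above two, differentiation produces a solution of (1) of degree exactly three. The terms cubic in $\bar x$ give $b_3=0$. The quadratic terms give

$$\big[(z\cdot\nabla\Lambda_3)(\bar x)+2b_2(\bar x)\cdot\nabla_z\big]K=0.\tag{7}$$

The constant terms give $[\frac14\Lambda_3(z)+\frac12b_2(z)\cdot\nabla_z+\Lambda_1(z)+2b_0\cdot\nabla_z]K=0$. Using (7) at $\bar x=z$, this becomes

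$$\big[\tfrac13b_2(z)\cdot\nabla_z+\Lambda_1(z)+2b_0\cdot\nabla_z\big]K=0.\tag{8}$$

On the ray through a unit vector $e$, equation (7) reads

$$(e\cdot\nabla M_3)[e]\,2uf''+e\cdot(\nabla\operatorname{tr}M_3+2b_2)\,f'+(e\cdot\nabla c_3)\,f=0.$$

If these coefficients vanished for all $\bar x$ and $e$, then $c_3=0$, and $M_3=0$ by (F3). So some such relation is nontrivial. As $K$ is not Gaussian, it can be written

$$2uf''+\beta f'+\epsilon f=0.\tag{9}$$

Thus $(k+1)(2k+\beta)f_{k+1}=-\epsilon f_k$. It follows that $\epsilon\ne0$ and $f_{k+1}/f_k=O(k^{-2})$. Also $\beta\ne d$, since otherwise $(\Delta+\epsilon)K=0$.

This decay excludes every nontrivial relation

$$(\beta_1u+\beta_0)f'+\epsilon_0f=0.\tag{10}$$

All the ray relations are therefore multiples of (9). With $\pi=c_3/\epsilon$, (F3) gives $M_3=\pi I$, and then $2b_2=(\beta-d)\nabla\pi$.

Restrict (8) to a ray and eliminate $f''$ by (9). The result has the form (10), with $\beta_1=\frac23b_2(e)\cdot e=(\beta-d)\pi(e)$. Hence $\pi=0$, a contradiction.

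So all degrees are at most two. The terms quadratic in $\bar x$ now give $b_2=0$, and the linear terms give (6) for small $z$. If the coefficients of (6) vanish on every ray, it holds for all $z$. Otherwise $f$ satisfies a relation (9), and (6) extends by (F2). ∎

For Gaussian $K$, the symmetry of the symbol of $\tilde L$ shows directly that all its coefficients have degree at most two. In both cases, then, $\deg M\le2$.

**Lemma 4.** *If $\deg M\le2$, then $\Omega$ is an ellipsoid. In coordinates where it is the unit ball,*

$$M=(1-|x|^2)D+N(x),$$

*where $D>0$ is constant, $N\ge0$ is homogeneous quadratic, and $N(x)x=0$.*

*Proof.* We start from the boundary equation of Bakry, Orevkov and Zani [10]. Let $F$ be the product of the distinct irreducible factors of $\det M$ that vanish on a component of $\partial\Omega$. Coprime polynomials have a common zero set of dimension at most $d-2$. So $F$ divides every polynomial vanishing on $\partial\Omega$, and $\nabla F\ne0$ on a dense subset of $\partial\Omega$. Therefore

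$$M\nabla F=FS,\qquad S\text{ affine}.$$

In $\Omega$ this is a linear differential equation for $F$, so $F$ has no zero there. Take $F>0$ and place the origin at a maximum of $F$. Then $S=-Bx$, where $B=-M(0)\nabla^2\log F(0)$ has nonnegative eigenvalues. They are positive, since along a line in $\ker B$ the function $F$ would stay constant up to the boundary.

Differentiate $M\nabla F=FS$ and contract with $\nabla F$. For $x\in\partial\Omega$ and $\xi$ parallel to $n(x)$, the quadratic polynomial $g=M(\cdot)[\xi]$ satisfies

$$g(x)=0,\qquad\nabla g(x)=-(Bx\cdot\xi)\,\xi.\tag{11}$$

This holds where $\nabla F\ne0$, and hence on all of $\partial\Omega$ by continuity.

Let $h$ be the support function of $\Omega$, and let $\mathcal D=B^T\xi\cdot\nabla_\xi$. For almost every $\xi$, (11) applies at both points $x_\pm=\nabla h(\pm\xi)$. Because $g$ is quadratic,

$$0=g(x_+)-g(x_-)=-\tfrac12\,\big(B(x_++x_-)\cdot\xi\big)\,\big(\xi\cdot(x_+-x_-)\big).$$

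The last factor is positive, so $\mathcal D(h(\xi)-h(-\xi))=0$ almost everywhere. The backward orbits of $\mathcal D$ tend to $0$, and $h$ is Lipschitz. Hence $h$ is even and $x_-=-x_+$.

It follows that $g(rx_+)=g(0)(1-r^2)$. Differentiating at $r=1$ and using (11) gives $\mathcal D(h^2)=4M(0)[\xi]$. Thus

$$h(\xi)^2=4\int_0^\infty M(0)[e^{-tB^T}\xi]\,dt$$

is a quadratic form. The convex hull of $\bar\Omega$ is an ellipsoid, which we normalize to the unit ball. Its extreme points lie in $\partial\Omega$, so $M(x)x=0$ on the sphere.

The terms of even degree give $M_1(x)x\equiv0$. A three-tensor symmetric in its first two indices and antisymmetric in its last two is zero, so $M_1=0$. Put $D=M(0)$ and $N=M_2+|x|^2D$. On the sphere $N=M$, so $N\ge0$ and $N(x)x=0$ everywhere. Finally, $M>0$ throughout the open ball, which therefore contains no point of $\partial\Omega$. ∎

**Lemma 5.** *In the setting of Lemma 4, let $p=1-|x|^2$. Suppose $A_0>0$ is smooth and integrable on the ball, and $Z=M\nabla\log A_0$ is affine. Then $A_0\propto p^\gamma$ with $\gamma>-1$.*

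*Proof.* Since $M\ge pD$, the rational form $\Theta=p\,d\log A_0$ is bounded in the ball. Its reduced denominators are thus not divisible by $p$, and it is analytic at generic points of the sphere. By (F4), $\Theta=\gamma\,dp$ on an open piece of the sphere.

On that piece, $x\cdot Z=\Theta(Dx)=-2\gamma D[x]$. The polynomial $x\cdot Z+2\gamma D[x]$ has degree at most two and vanishes on the sphere and at $0$. So it is zero. This says $Dx\cdot\nabla\log(A_0p^{-\gamma})=0$, and the backward orbits of $Dx$ tend to $0$. Integrability gives $\gamma>-1$. ∎

**The Gaussian case.** Center the ellipsoid at $0$. Since $M_1=0$, symmetry of the symbol shows that the first-order coefficient of $\tilde L$ is affine. That coefficient is $\operatorname{div}M+M\nabla\log(Ae^{-|x|^2})$. Lemma 5, which is invariant under linear changes of coordinates, gives family II.

**The non-Gaussian case.** Make $\Omega$ the unit ball. Lemmas 3 and 5 give $A\propto p^\gamma$ and $b=\operatorname{div}N-2(\gamma+1)Dx$. Write $c_2=-G[x]$.

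The polynomial $N(x)[\xi]$ is annihilated by $x\cdot\nabla_\xi$, and hence by $\xi\cdot\nabla_x$, by (F3). It is therefore $SL_2$-invariant, which gives $N(x)[\xi]=N(\xi)[x]$. In particular, $\xi\cdot\operatorname{div}N(x)$ is symmetric in $x$ and $\xi$.

Put $\hat M(\xi)=G-D[\xi]I+N(\xi)$. The Fourier transform of (6) is $\operatorname{div}(\hat M\rho)=b(\xi)\rho$, or equivalently

$$\hat M\nabla\rho=-2\gamma\rho\,D\xi.\tag{12}$$

Contracting with $\xi$ gives $(G\xi-D[\xi]\xi)\cdot\nabla\rho=-2\gamma D[\xi]\rho$ in distributions. The flow of this vector field is

$$\Phi_t\xi=\frac{e^{tG}\xi}{\sqrt{\Gamma(t,\xi)}},\qquad\Gamma(t,\xi)=1+2\int_0^tD[e^{rG}\xi]\,dr.$$

Its Jacobian is $e^{t\operatorname{tr}G}\Gamma^{-1-d/2}$, and $\rho\circ\Phi_t=\Gamma^{-\gamma}\rho$ almost everywhere. Hence

$$e^{t\operatorname{tr}G}\int_{\{\Gamma(t,\cdot)>0\}}\Gamma^{-\gamma-1-d/2}\rho\,d\xi\le1.$$

Integrate this over a bounded interval of negative $t$. The zeros of $\Gamma(\cdot,\xi)$ are simple and $\gamma+1+d/2>1$. So for $\rho$-almost every $\xi$, we have $\Gamma(t,\xi)>0$ for all $t<0$.

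As $\rho$ is a density, this forces $G>0$. It also shows that $\rho$ is supported in $\{q\ge0\}$, where $q=\Gamma(-\infty,\cdot)=1-Q[\xi]$ and $Q>0$.

On $\{q>0\}$ we have $q\circ\Phi_t=q/\Gamma$, so $\rho q^{-\gamma}$ is invariant under the flow. All backward orbits there tend to $0$. Near $0$ the matrix $\hat M$ is invertible, so (12) makes $\rho$ smooth. Therefore $\rho\propto q_+^\gamma$, and a linear change of coordinates gives family I. ∎

## Appendix C: Proof of Theorem 1 for several blocks

### 1. Operators on one block

For a given block, let $\mathcal F$ be the space of operators $R$ from Lemma 1, and write $R^\flat=R'$. This is part of the Fourier algebra of the kernel, and the idea of tracking the orders of both $R$ and $R^\flat$ comes from [11].

Since $K$ is even, $\flat$ is a linear involution. Call $R$ *even* or *odd* when $R^\flat=R$ or $R^\flat=-R$. Killing fields, the generators of rigid motions, are odd.

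For the Gaussian block, with variable $w$, conjugate as in Section III. Then $\mathcal F$ has the basis $w^\alpha\partial^\beta$ with $|\alpha|,|\beta|\le2$, and $\flat$ exchanges $\alpha$ and $\beta$.

**Lemma 6.** *For a non-Gaussian isotropic block of dimension $n\ge1$, one of the following holds.*

*(a) The elements of $\mathcal F$ of order at most one are spanned by $1$, the Killing fields, and possibly $E=x\cdot\nabla$. If $E$ occurs, $E^\flat$ has order two.*

*(b) We have $n=1$ and, after rescaling, the kernel is $k=\cosh^{-\nu}(z/2)$ with $\nu>0$. The elements of order at most one are spanned by $1$, $\partial$ and the $J_\zeta$. The coefficient of $\partial^2$ in any even element lies in $\operatorname{span}\{1,e^{\pm2x}\}$.*

*Proof.* Setting $y=0$ shows that $RK$ lies in $\mathcal V=\operatorname{span}\{\partial^\alpha K:|\alpha|\le2\}$.

*Polynomial coefficients.* Suppose all elements of order at most one have polynomial coefficients. For $R=Bx\cdot\nabla+c\cdot x$ we get

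$$B[z]f'+(c\cdot z)f=Q[z]f''+(\operatorname{tr}Q+q_1\cdot z)f'+q_0f.$$

If $c\ne0$, the odd part makes $f$ exponential. If the symmetric part of $B$ is not scalar, the traceless part makes $f'$ exponential. In either case, (F2) and decay at infinity make $K$ Gaussian.

So the only possible new element of degree one is $E$. If it occurs, then $2uf'=q(2uf''+nf')+q_0f$. Here $q\neq0$ because all $f_k\ne0$. Hence $E^\flat$ has order two, and $f_{k+1}/f_k\to0$.

Now suppose there is an element of degree two. Its derivatives have degree at most one. So its zeroth-order coefficient is affine, and the quadratic part $\beta$ of its vector field has symmetrized derivative $l(x)I$. By (F3), $l\ne0$. Thus $E$ occurs, and $\beta(z)\cdot z=l(z)u$. The odd part of $RK\in\mathcal V$ gives $(u-q')f'+c'f=0$, which contradicts $f_{k+1}/f_k\to0$. Higher degrees reduce to degree two by differentiation. This proves (a).

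*A nonzero exponent.* Otherwise $n=1$ by Lemma 1, and $\mathcal F$ contains a nonzero $e^{\kappa x}(b\partial+c)$ with $\kappa\ne0$. The odd and even parts of $Rk\in\mathcal V$ are

$$(q_1-b\cosh\kappa z)k'=c\sinh(\kappa z)\,k,\qquad b\sinh(\kappa z)\,k'+c\cosh(\kappa z)\,k=q_2k''+q_0k.$$

The first equation gives $c\ne0$. If $b=0$, substituting it into the second gives $q_2=0$ and then $c=0$. So $b\ne0$, and $k\propto(q_1-b\cosh\kappa z)^{-c/b}$.

If $q_2\ne0$, the second equation makes $k$ entire. Then $k$ is proportional to a nonnegative integer power of $q_1-b\cosh\kappa z$ or of $\cosh(\kappa z/2)$, contrary to (F1). So $q_2=0$, and the second equation gives $k=\cosh^{-\nu}(\kappa z/2)$.

The Taylor coefficients show that $\nu\kappa^2>0$ and $\kappa^2$ is real. For imaginary $\kappa$, (F2) would make $k$ an integer power of a cosine, again contrary to (F1). We may thus take $\kappa=1$ and $\nu>0$.

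The same argument shows that the only exponents in order at most one are $0$ and $\pm1$. Polynomial factors cannot occur, because every function in $\mathcal V/k$ has period $2\pi i$.

Finally, let $a\partial^2+b\partial+c$ be even. Divide (1) by $k$. The double pole at $z=i\pi$ gives $a(x+i\pi)=a(x)$, so $a$ is a combination of the functions $e^{2jx}$, $j\in\mathbb Z$. The component with exponent $2j\ne0$ has no polynomial factor, since no element of order at most one has that exponent. For this component, (1) reads

$$\sinh(jz)\,(a_0k''+c_0k)+b_0\cosh(jz)\,k'=0,\qquad a_0\ne0.$$

The function $a_0k''/k+c_0$ is a quadratic polynomial in $\tanh(z/2)$. It vanishes at the $2|j|$ zeros of $\cosh jz$ modulo $2\pi i$. Hence $|j|=1$. ∎

### 2. Every block is a hyperbolic secant

For subspaces $U_j,U_j'$ of vector spaces, $(\bigotimes U_j)\cap(\bigotimes U'_j)=\bigotimes(U_j\cap U_j')$. Apply this to the spaces of germs $R_xK_j$ and $R_yK_j$, where $R$ has order at most two and exponential-polynomial coefficients. Then (1) gives $L\in\bigotimes\mathcal F_j$ and $L^\flat=L$.

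In each non-Gaussian block, take the elements listed in Lemma 6 and $E^\flat$ if $E$ occurs. Complete them to a real basis using even and odd elements. These bases, like the Gaussian one, are adapted to order and are permuted up to sign by $\flat$. So in every product occurring in $L$, the orders sum to at most two, and so do the orders of the $\flat$-images. In particular, $M_{ww}$ is a polynomial in $w$ alone, of degree at most two.

**Step 1: no dilations couple the blocks.** The operator $E$ of block $j$ can couple to another block only through a term $E\otimes(\xi\cdot\partial_w)$. Suppose $\xi\ne0$. Under the flow of $M\xi$, the variable $w$ evolves autonomously, and

$$\dot x^{(j)}=\tfrac12|\xi|^2x^{(j)}+\text{a Killing field depending on }w.$$

Two orbits with equal $w$ and different $x^{(j)}$ then separate exponentially, although $\Omega$ is bounded. So this term is absent, and so is its $\flat$-image.

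Each diagonal block of $M$ now depends only on its own variables. Each off-diagonal block comes from products of two first-order elements that are both even or both odd. The vector parts of the odd ones are Killing fields.

**Step 2: case (a) does not occur.** Let $\xi\ne0$ belong to a block $j$ of type (a). The flow of $M\xi$ moves $x^{(j)}$ autonomously and moves the remaining variables by isometries.

Start with a set $\{\text{point}\}\times\text{ball}\subset\Omega$. The bounded function $\xi\cdot x$ increases at rate $M[\xi]$, so this rate tends to zero along a sequence of times. A subsequential limit of our set is a set $\{\text{point}\}\times\text{ball}\subset\bar\Omega$ on which $M[\xi]=0$. It lies in $\partial\Omega$ and contains a segment, contrary to Lemma 2.

**Step 3: the two poles.** There is therefore a variable $x_1$ of type (b). The function $M_{11}=m(x_1)$ vanishes at both ends of the range of $x_1$. After translating $x_1$ and scaling $L$,

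$$m(x)=\cosh^2\ell-\cosh^2x,$$

and the range is $(-\ell,\ell)$. We claim that each set $\bar\Omega\cap\{x_1=\pm\ell\}$ is a single point, called a *pole*, and that there

$$\partial_lM_{1k}=\tfrac12m'(\pm\ell)\,\delta_{kl}\qquad(k,l\ge2).\tag{13}$$

Near a point of the upper set, write the boundary as $x_1=\ell-h(x')$, with $h\ge0$ analytic. Let $\mathbf v=(M_{1k})_{k\ge2}$ and $M'=(M_{kl})_{k,l\ge2}$. The equation $Mn=0$ gives

$$\mathbf v=-M'\nabla h,\qquad M'[\nabla h]=m(\ell-h).$$

Let $H$ be the Hessian of $h$ at the point. Then $\partial_{x'}\mathbf v=-M'H$ and $HM'H=\frac12|m'(\ell)|H$ there. So $\partial_{x'}\mathbf v$ has kernel $\ker H$.

We also have $|\nabla h|^2\ge\varepsilon h$ nearby. The analytic splitting lemma writes $h$ as a sum of squares plus a function $h_0$ of the remaining variables that vanishes to order at least three. The inequality forces $h_0=0$. Hence $\{h=0\}$ is a manifold of dimension $\dim\ker H$.

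This manifold lies in the zero set of $\mathbf v(\ell,\cdot)$. Each component of that map is either analytic in a single variable or affine in $w$. So the zero set is locally an affine space, with directions in $\ker H$. The manifold is therefore open in that affine space. Since the boundary contains no segment, $H$ is invertible. This proves (13) and shows that the point is isolated.

The flow of $Me_1$ identifies $\Omega$ with the product of an interval and a slice $\Omega\cap\{x_1=\text{const}\}$. The slices are thus connected, so there is only one such point. The lower set is treated in the same way.

**Step 4: there is no Gaussian block.** If there were one, then

$$M_{w1}=(B_1\sinh x_1+B_2\cosh x_1+B_3)\,w+\text{an entire function of }x_1,$$

with $B_1,B_2$ symmetric and $B_3$ antisymmetric. Equation (13) at both poles gives $B_1=-(\cosh\ell)I$ and $B_2=B_3=0$. The orbit equation $dw/dx_1=M_{w1}/m$ thus acts on $w$ by dilations and translations.

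Fix $\xi\ne0$ in the Gaussian block. An orbit that maximizes $\xi\cdot w$ in one closed slice does so in every slice, and likewise for the minimum. Along both orbits the normal lies in $\operatorname{span}\{e_1,\xi\}$. Since $Mn=0$,

$$(\xi\cdot M_{w1})^2=m\;M_{ww}[\xi].$$

Continue the two solutions analytically toward $x_*=\ell+i\pi$. The linear coefficient of the orbit equation has residue $-\frac12$ there. Both solutions are $O(|x_1-x_*|^{-1/2})$, and the $\xi$-component of their difference has exactly this size. So the right side stays bounded for both solutions, while the left side is unbounded for at least one. This is a contradiction.

All $d$ variables are therefore of type (b). We have $M_{ii}=m_i(x_i)$ and $M_{ij}\in\operatorname{span}\{1,e^{\pm x_i\pm x_j}\}$. Center each variable so that its range is $(-\ell_i,\ell_i)$.

### 3. The structure of each pair of variables

Let $\chi_i$ be the nonconstant analytic solution of $\dot\chi_i^2=m_i(\chi_i)$ with $\chi_i(0)=\ell_i$. Then $u_i=e^{\chi_i}$ is a rescaled Jacobi function $\operatorname{dn}$. It is even and elliptic of order two, with a real period $2T_i$ and an imaginary period $2\omega_i$. It satisfies

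$$u_i(\theta+T_i)=1/u_i(\theta),\qquad u_i(\theta+\omega_i)=-u_i(\theta),$$

and its critical points are $T_i\mathbb Z+\omega_i\mathbb Z$.

The scalar equation $dx_2/dx_1=M_{12}/m_1$ preserves order. So there are orbits of $Me_1$ that maximize or minimize $x_2$ in every closed slice. We call them *extremal*. On them the normal lies in $\operatorname{span}\{e_1,e_2\}$, so $M_{12}^2=m_1m_2$.

Parametrize an extremal orbit by $x_1=\chi_1(\theta)$ with $0<\theta<T_1$. Then $\dot x_2^2=m_2(x_2)$. The constant solutions $\pm\ell_2$ are excluded by Step 3 for $x_2$. So $x_2$ is a translate of $\chi_2$.

The maximizing and minimizing translates differ on $(0,T_1)$ and agree at both poles. Agreement at $0$ shows that they are $\chi_2(\theta\pm\delta)$ with $\delta\notin T_2\mathbb Z$. These agree exactly on $T_2\mathbb Z$, so $T_1=T_2=:T$.

Let $B_{ij}=e^{x_i+x_j}M_{ij}$, viewed as a polynomial of degree at most two in each of $e^{x_i}$ and $e^{x_j}$. The orbit equation gives the meromorphic identity

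$$B_{12}\big(u_1(\theta),u_2(\theta+\delta)\big)=\dot u_1(\theta)\,\dot u_2(\theta+\delta).$$

Compare the points $\theta=-\delta\pm\omega_1$. The values of $u_1$, $u_2$ and $\dot u_1\ne0$ agree, while $\dot u_2$ changes sign. So $\omega_1$ is a critical point of $u_2$. (If it were a pole, the same argument for $1/u_2$ would make that simple pole multiple.) Symmetrically, $\omega_2$ is a critical point of $u_1$. The lattices coincide, and hence $u_1=u_2=:u$, $\chi_1=\chi_2=:\chi$ and $m_1=m_2=:m$.

Choose $a_\pm$ so that the function $p$ of family III satisfies $p=\partial_2p=0$ at $(\ell,\chi(\delta))$. Because $|\chi(\delta)|<\ell$, we have $a_\pm>0$ and $a_++a_-<1$. Scale $L$ so that $m$ is the function in (3). On $\{p=0\}$, direct computation gives

$$(\partial_2p)^2=m(x_1),\qquad(\partial_1p)^2=m(x_2),\qquad-\partial_1p\,\partial_2p=a_+^2-a_-^2-s+t.$$

The Hamiltonian flow of $p$ therefore identifies this oval with the curve $(\chi(\theta),\chi(\theta+\delta))$. On it, $M_{12}=\dot x_1\dot x_2=a_+^2-a_-^2-s+t$.

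Lines parallel to either axis meet the oval twice. Its minimal polynomial in $(e^{x_1},e^{x_2})$ thus has degree at least two in each variable, and must be $e^{x_1+x_2}p$. Hence $M_{12}$ has the form (3).

This applies to every pair of variables, up to a positive factor. In particular, all $m_i$ agree and $M(-x)=M(x)$.

### 4. Dimension two

The slices are connected, so $\Omega=\{p>0\}$. Write the two kernel exponents as $\nu_{1,2}=\gamma+1\pm\epsilon$. By Lemma 6,

$$b_i=\tfrac{1+\nu_i}2m'(x_i)+\nu_j\partial_jM_{12}+\zeta_i(x_i),\qquad\zeta_i\in\operatorname{span}\{e^{\pm x}\}.$$

Lemma 2 then gives

$$d\log(Ap^{-\gamma})=\epsilon M^{-1}W+M^{-1}\zeta,$$

where $W=\big(\tfrac12m'(x_1)-\partial_2M_{12},\ \partial_1M_{12}-\tfrac12m'(x_2)\big)$. The shift $x\mapsto x+i\pi(1,1)$ fixes $M$ and $W$ and reverses $\zeta$. So the two terms on the right are separately closed.

*The first term vanishes.* In the coordinates $(X,Y)$, we have $W=4(t'(\tau'-s),\,s'(\tau-t))$. Put

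$$g=\tau^2-a_-^2,\qquad h=\tau'^2-a_+^2,\qquad\eta=g\tau'+h\tau.$$

From (4),

$$\det(M/4)=p\,(gs+ht+\eta),\qquad M^{-1}W=\frac{ht'\,dX+gs'\,dY}{gs+ht+\eta}.$$

Ellipticity gives $(g,h)\ne(0,0)$. The form is closed exactly when

$$h\eta\,t+h^2a_-^2=g\eta\,s+g^2a_+^2.$$

This requires $\eta=0$ and $h^2a_-^2=g^2a_+^2\ne0$. Then $\tau=ra_-$ and $\tau'=\pm ra_+$ for some $r$, with $r^2\ne1$ because $g\ne0$. Using $\tau+\tau'=1$, we get $\eta=\pm(r^2-1)a_+a_-\ne0$. This contradiction shows that $\epsilon=0$.

*The second term vanishes.* The factor $gs+ht+\eta$ does not vanish identically on the oval, since that would force $g=h=-\eta=0$. So $M^{-1}\zeta$ has at most a simple pole along a generic arc. By (F4), $\zeta\cdot\nabla p=r\,S\cdot\nabla p$ on that arc, with $r$ constant.

Continue this identity in $\theta$. The shift by $\omega$ reverses the left side and fixes the right side, so both vanish. At the poles we obtain $\zeta_i(\pm\ell)=0$, and hence $\zeta=0$.

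Thus $A\propto p^\gamma$ and $\nu_1=\nu_2=\gamma+1$. This is family III.

### 5. Dimension three or more

Normalize $m=\cosh^2\ell-\cosh^2x$. Take an extremal orbit for the pair $(1,2)$, with $x_1=\chi(\theta)$ and $x_2=\chi(\theta+\delta)$. On it, $Me_2$ is parallel to $Me_1$. So $v=e^{x_3}$ solves two Riccati equations:

$$\dot u(\theta)\,\dot v=B_{13}(u(\theta),v),\qquad\dot u(\theta+\delta)\,\dot v=B_{23}(u(\theta+\delta),v).\tag{14}$$

The first is regular outside $\Pi=T\mathbb Z+\omega\mathbb Z$, including at the poles of $u$. The second is regular outside $\Pi-\delta$. These two sets are disjoint. Consequently, common solutions continue to holomorphic maps $\mathbb C\to\mathbb P^1$, and distinct common solutions never meet.

By (13), the first equation really is singular at $0$, so the two equations differ. Equating their expressions for $\dot v$ gives a nontrivial quadratic equation. There are thus at most two common solutions.

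Both equations are invariant under $v\mapsto1/v(\cdot+T)$ and under $v\mapsto\tilde v=-v(\cdot+\omega)$. The first equation also has the solution $v_0=u(\cdot+\delta_{13})$, coming from an extremal orbit for the pair $(1,3)$.

Both orbits join the same two poles, so $v(0)v(T)=v_0(0)v_0(T)=1$. Hence $1/v(\cdot+T)=v$. The second symmetry permutes at most two solutions, so $v$ has period $2\omega$. Thus $v$ is elliptic, with the periods of $u$.

Recall that distinct elliptic functions of orders $j$ and $j'$ meet $j+j'$ times per period cell, as maps to $\mathbb P^1$.

*Suppose $\tilde v=v$.* Then $v$ is nonconstant. If $v\ne v_0$, they can meet only at the four points of $\Pi$ in a cell. At such a meeting, the logarithmic derivative of $v-v_0$ has residue $\partial_vB_{13}(u,v_0)/\ddot u$. This equals $1$ at $\theta=0$ by (13), and at the other three points by symmetry. All meetings are simple, so $v$ has order two. The same is of course true if $v=v_0$.

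The two symmetries now show that $v$ has the divisor of a translate of $u$, and then that it equals this translate up to sign. Therefore $\dot x_3^2=m(x_3)$, and $x_3$ reaches $\pm\ell$ for some $\theta\in[0,T]$. There the normal is $\pm e_3$. But the normal lies in $\operatorname{span}\{e_1,e_2\}$ along the closure of the orbit, a contradiction.

*Hence $\tilde v\ne v$.* These two elliptic functions never meet, so $v$ is constant, and $v=1$. Thus $M_{13}(x_1,0)=0$. By (3) and (13), and the same argument for other indices,

$$M_{ij}=-\sigma\sinh x_i\sinh x_j\quad(i\ne j),\qquad\sigma=\cosh\ell>1.$$

Put $y_i=\sinh x_i$ and $D_i=(\sigma-1)(\sigma+\cosh^2x_i)$. Then $M=\operatorname{diag}(D_i)-\sigma yy^T$. The boundary lies in $\{\sigma\sum y_i^2/D_i=1\}$, where $\ker M$ is spanned by $(y_i/D_i)_i$. The normal to this level set is proportional to $(y_i\cosh x_i/D_i^2)_i$.

At boundary points with all $y_i\ne0$, the condition $Mn=0$ therefore makes $\cosh x_i/D_i$ independent of $i$. For each $x_1$, this leaves finitely many points. Such a set cannot contain an open piece of a hypersurface when $d\ge3$. This completes the proof of Theorem 1. ∎

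## Appendix D: Proof of Theorem 2

The Matérn kernel is analytic away from $0$, and $s>1$. We check each place where Appendices A and B used smoothness at $0$.

**Lemma 1.** If $q(\nabla)K=0$ on a punctured ball, this holds on all of $\mathbb R^d\setminus\{0\}$. Then $q(i\xi)(1+|\xi|^2)^{-s}$ is a polynomial. For $\deg q\le2$ this forces $q=0$. That is all Lemma 1 requires.

**Lemma 2.** Equation (1) holds in distributions, and $K*v=0$ in $\Omega$ as before. We must show that $v=0$.

If $s$ is an integer, then $s\ge2$. Since $A$ is bounded, $v\in H^{-2}$ and $K*v\in H^2$. So (5) remains valid.

Suppose $s$ is not an integer. The formal adjoint $L^*$ in $L^2(\mu)$ satisfies $\int\psi_nL^*g\,d\mu=-E_n\int\psi_ng\,d\mu$ for $g\in C_c^\infty(\Omega)$. By Parseval it is symmetric on test functions. Hence $L^*=L$, and $v=0$ in $\Omega$.

We now use antilocality [13], in the heat-kernel form of [14]. After mollifying $v$, both $v$ and $K*v$ vanish on a ball. Put $h=e^{-t}e^{t\Delta}v$, so that $K*v\propto\int_0^\infty t^{s-1}h\,dt$. On a smaller ball, $h$ and its derivatives are $O(e^{-\varepsilon/t})$ as $t\to0$. Applying $(\Delta-1)^j$ and integrating by parts gives

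$$\int_0^\infty t^{s-1-j}h\,dt=0\qquad(j\ge0).$$

In the variable $1/t$, these are all the moments of an exponentially decaying function. So $h=0$ on the smaller ball. Analyticity in $x$ gives $v=0$.

**Lemma 3.** The function $f$ is analytic for $u>0$ and decays like a power of $u$ times $e^{-\sqrt{2u}}$. So it satisfies no nontrivial relation (10), and $f'$ is not a power of $u$. These facts replace the arguments with Taylor coefficients. Equation (6) holds in distributions near $z=0$, and elsewhere by analyticity.

The rest of Appendix B now applies unchanged and shows that $\rho$ has compact support. This is false for the Matérn density. ∎

## References

[1] Z. Liu, S. Qian, Y. Wang, Y. Yan and T. Yang, *Schrödinger PCA: On the duality between principal component analysis and Schrödinger equation*, arXiv:2006.04379.

[2] D. Slepian and H. O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty I*, Bell Syst. Tech. J. 40 (1961).

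[3] D. Slepian, *Prolate spheroidal wave functions, Fourier analysis and uncertainty IV*, Bell Syst. Tech. J. 43 (1964).

[4] J. A. Morrison, *On the commutation of finite integral operators, with difference kernels, and linear self-adjoint differential operators*, Notices Amer. Math. Soc. 9 (1962).

[5] Y. Grabovsky and N. Hovsepyan, *On the commutation properties of finite convolution and differential operators I*, Results Math. 76 (2021).

[6] O. Brander and B. DeFacio, *A generalisation of Slepian's solution for the singular value decomposition of filtered Fourier transforms*, Inverse Problems 2 (1986).

[7] J. Zhang, H. Li, L.-L. Wang and Z. Zhang, *Ball prolate spheroidal wave functions in arbitrary dimensions*, Appl. Comput. Harmon. Anal. 48 (2020).

[8] E. Faou and Y. Le Hénaff, *A generalized spectral concentration problem and the varying masks algorithm*, arXiv:2410.01465.

[9] F. A. Grünbaum, L. Longhi and M. Perlstadt, *Differential operators commuting with finite convolution integral operators: some nonabelian examples*, SIAM J. Appl. Math. 42 (1982).

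[10] D. Bakry, S. Orevkov and M. Zani, *Orthogonal polynomials and diffusion operators*, arXiv:1309.5632.

[11] W. R. Casper and M. Yakimov, *Integral operators, bispectrality and growth of Fourier algebras*, J. Reine Angew. Math. 766 (2020).

[12] B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press (1966).

[13] I. E. Segal and R. W. Goodman, *Anti-locality of certain Lorentz-invariant operators*, J. Math. Mech. 14 (1965).

[14] A. Feizmohammadi, T. Ghosh, K. Krupchyk and G. Uhlmann, *Fractional anisotropic Calderón problem on closed Riemannian manifolds*, arXiv:2112.03480.
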